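# Three Privacy Thresholds for Consistent Synthetic Data on Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which sequences $(\epsilon_n,\delta_n)$ a differentially private mechanism can turn $n$ i.i.d. records into consistent synthetic data. Error is measured by the integral probability metric of a countable, uniformly bounded class of Borel functions on a Polish space, and mechanisms are universally measurable kernels. On every nontrivial convex model where consistency is possible at all, the answer is exactly one of
$$n(\epsilon_n+\delta_n)\to\infty,\qquad \frac{n\epsilon_n}{\log(1+\epsilon_n/\delta_n)}\to\infty,\qquad n\delta_n\to\infty .$$
This holds for pointwise and for uniform consistency, and each case occurs. On any model, pointwise consistency under instance-level privacy, with finite $\epsilon$ and expected $\delta$ of order $o(1/n)$, implies pointwise consistency under worst-case privacy at the second threshold. Every prior splits into a part on which private estimation is consistent at that threshold, and a part on which one attack traces every sufficiently accurate release with no false positives. We also construct an uncountable Vapnik–Chervonenkis class for which even pointwise consistency requires $n\delta_n\to\infty$. We make no claims about rates or running time.

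**Key-words:** Differential Privacy, Synthetic Data, Consistency, Integral Probability Metrics, Tracing Attacks

## 1. Introduction

### 1.1. The problem of choosing the privacy parameters

The least one can ask of synthetic data is consistency: their empirical measure should approach the distribution of the confidential records as the sample grows. Wasserman and Zhou (2010) studied this requirement under differential privacy, and Lazzarini (2023) extended it to general integral probability metrics.

That thesis releases draws from a Pitman–Yor posterior predictive distribution. It obtains privacy only at the observed dataset, and asks which definition of privacy is appropriate. For the Dirichlet process, Menicucci et al. (2026) prove a worst-case guarantee with $\delta$ of order $m/n$, where $m$ is the number of released points. As $m$ grows, $n\delta$ diverges, and such a guarantee would also permit publishing a growing number of raw records. This raises a general question: when does a large $\delta$, a large $\epsilon$, or an instance-level definition make consistency possible where it was not possible before?

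Earlier answers concern particular problems or ranges of parameters. Wang et al. (2016) show that $n\delta_n\to\infty$ suffices for every learnable problem, while exponentially small $\delta_n$ fails for some. For bounded $\epsilon$ and sufficiently small polynomial $\delta_n$, distribution-free guarantees are impossible for half-lines (Bun et al. (2015)), and for classes of sets they are governed by the Littlestone dimension (Alon et al. (2019), Bousquet et al. (2020)). If the speed of convergence may depend on the distribution, Bousquet et al. (2022) obtain private classification and density estimation on $\mathbb R^d$.

Closest to our method are the conversions between stability and privacy through correlated sampling of Bun et al. (2023) and Afzali et al. (2026), which concern sample sizes that are uniform over the model. To our knowledge, the possible sets of admissible parameters have not been classified.

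### 1.2. Our contribution

Fix a countable, uniformly bounded class of test functions. Our main result, Theorem 4.1, determines all admissible sequences $(\epsilon_n,\delta_n)$ on any nontrivial convex model. For fixed $\epsilon$, if consistency is possible at all, there are three possibilities:

1. Every $\delta_n$ is admissible, including $\delta_n=0$.
2. The admissible $\delta_n$ are those with $\log(1/\delta_n)=o(n)$.
3. The admissible $\delta_n$ are those with $n\delta_n\to\infty$.

Nothing lies in between. For example, on a convex model, consistency with $\epsilon_n=2^n$ and $\delta_n=100/n$ implies consistency with $\epsilon_n=n^{-1/2}$ and $\delta_n=\exp(-n^{1/4})$.

The second and third cases are separated by a condition of absolute continuity that involves no privacy parameters. The same condition shows, without convexity, that instance-level privacy with expected $\delta=o(1/n)$ makes no additional problem pointwise consistent (Theorem 3.2). Under a prior, the condition fails exactly where a tracing attack succeeds against all mechanisms at once (Theorem 5.1).

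The third case occurs even for pointwise consistency and a uniform Glivenko–Cantelli class (Theorem 6.1). It also occurs for an uncountable Vapnik–Chervonenkis (VC) class of sets (Theorem 6.2). For these metrics, no consistent mechanism can avoid the divergence of $n\delta_n$ seen in the Dirichlet process guarantee.

### 1.3. Outline of the paper

Section 2 fixes the definitions. Section 3 introduces the absolute continuity condition and a mechanism that turns it into differential privacy. Section 4 proves the classification, and Section 5 treats priors. Section 6 gives the examples, with one construction deferred to Appendix A.

## 2. Background material

### 2.1. Differential privacy definitions

Let $\mathbb X$ be a Polish space and $\mathcal P(\mathbb X)$ its set of Borel probability measures. A *mechanism* on $n$ records is a probability kernel $Q(\cdot\mid\mathbf x)$ from $\mathbb X^n$ to a standard Borel space. We allow $\mathbf x\mapsto Q(\cdot\mid\mathbf x)$ to be universally measurable. This class contains all Borel kernels and is closed under composition (Bertsekas and Shreve (1978), Chapter 7). We enlarge the Borel class only because of the selection step in Lemma 2.1.

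**Definition 2.1.** *A mechanism satisfies instance-level $(\epsilon,\delta)$-differential privacy at $\mathbf x$ if*
$$Q(E\mid\mathbf x)\le e^\epsilon Q(E\mid\mathbf x')+\delta$$
*for all Borel $E$ and all $\mathbf x'$ differing from $\mathbf x$ in at most one record. It is $(\epsilon,\delta)$-private if this holds at every $\mathbf x$.*

See Dwork et al. (2006) and, for the instance-level notion, Soria-Comas et al. (2017) and Lazzarini (2023). A *budget* is a sequence $(\epsilon_n,\delta_n)\in(0,\infty)\times[0,1)$. Put
$$L(\epsilon,\delta)=\frac{\epsilon}{\log(1+\epsilon/\delta)},\qquad L(\epsilon,0)=0,\qquad L_n=L(\epsilon_n,\delta_n).$$
This is the logarithmic mean of $\delta$ and $\epsilon+\delta$, so $\delta\le L\le\epsilon+\delta$.

Privacy is preserved by post-processing. If $Q$ is $(\epsilon,\delta)$-private and $\mathbf x,\mathbf x'$ differ in at most $k$ records, iterating the definition gives
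$$Q(E\mid\mathbf x)\le e^{k\epsilon}Q(E\mid\mathbf x')+\delta\,\frac{e^{k\epsilon}-1}{\epsilon},\qquad |Q(E\mid\mathbf x)-Q(E\mid\mathbf x')|\le k(\epsilon+\delta).\tag{1}$$

We use two further standard operations.

- *Subsampling.* Any mechanism applied to a uniformly random subset of $k$ of the $n$ records is $(0,k/n)$-private.
- *Dilution.* Keep each record independently with probability $\lambda$, replace the others by independent draws from a fixed $P_0$, and apply an $(\epsilon,\delta)$-private mechanism. The result is $(\epsilon,\lambda\delta)$-private.

Both claims follow by conditioning on whether the changed record is used.

### 2.2. Integral probability metrics and consistency

Except in Theorem 6.2, $\mathcal F$ is a nonempty countable class of Borel functions $\mathbb X\to[0,1]$. Write $Pf=\int f\,dP$ and
$$d_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}|Pf-P'f|.$$
A *model* is any set $\mathcal M\subset\mathcal P(\mathbb X)$. The records $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. from some $P\in\mathcal M$. A synthetic data mechanism $Q_n$ returns $\mathbf Z\in\mathbb X^{m(n)}$, with empirical measure $e^{(\mathbf Z)}$.

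**Definition 2.2.** *The sequence $(Q_n)$ is (pointwise) consistent if $\mathbb E_P\,d_{\mathcal F}(e^{(\mathbf Z)},P)\to0$ for each $P\in\mathcal M$. It is uniformly consistent if the convergence is uniform over $\mathcal M$. A budget is attainable, in either sense, if some such sequence has $Q_n$ $(\epsilon_n,\delta_n)$-private for every $n$.*

Below, words in square brackets give the uniform version of a statement.

It is convenient to estimate the numbers $Pf$ first. Let $\mathbb Y=[0,1]^{\mathcal F}$, with its compact product topology. An *estimator* is a mechanism with values in $\mathbb Y$. Its error is $\|y-P\|=\sup_f|y(f)-Pf|$, and we write $B(P,\eta)=\{y:\|y-P\|\le\eta\}$. Consistency of estimators is defined as above. Synthetic data yield an estimator with the same error. For the converse, let
$$a_m(P)=\inf_{\mathbf z\in\mathbb X^m}d_{\mathcal F}(e^{(\mathbf z)},P),$$
and call $\mathcal M$ *[uniformly] approximable* if $a_m\to0$ [uniformly] on $\mathcal M$.

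**Lemma 2.1.** *If [uniformly] consistent synthetic data exist, private or not, then $\mathcal M$ is [uniformly] approximable. If $\mathcal M$ is [uniformly] approximable and $m(n)\to\infty$, then any [uniformly] consistent estimators can be post-processed into [uniformly] consistent synthetic data.*

*Proof.* Replicating a sample gives $a_m\le a_{m_0}+m_0/m$. Also, $a_{m(n)}(P)$ is at most the expected error of $Q_n$. This proves the first claim.

By measurable selection (Bertsekas and Shreve (1978), Proposition 7.50), some universally measurable map $y\mapsto\mathbf z(y)\in\mathbb X^m$ minimizes the Borel function $\|y-e^{(\mathbf z)}\|$ up to $1/m$. Then
$$d_{\mathcal F}(e^{(\mathbf z(y))},P)\le2\|y-P\|+a_m(P)+1/m.\qquad\square$$

## 3. Our approach

### 3.1. Traceable and untraceable releases

Let $R$ be a mechanism on $l$ records, with $\mathbf X\sim P^l$ and $Y\sim R(\cdot\mid\mathbf X)$. Denote by $\Gamma$ the law of $(\mathbf X,Y)$ and by $\nu$ the law of $Y$. Let $h(\mathbf x,y)$ be the density of the absolutely continuous part of $\Gamma$ with respect to $P^l\otimes\nu$. Thus $R(\cdot\mid\mathbf x)\ge h(\mathbf x,\cdot)\,\nu$ for $P^l$-almost every $\mathbf x$.

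**Definition 3.1.** *A Borel set $T$ of pairs $(\mathbf x,y)$ is a tracing set for $P$ if $P^l\{\mathbf x:(\mathbf x,y)\in T\}=0$ for every $y$.*

A tracing set is a test, with no false positives, of whether $\mathbf x$ was used to produce $y$. The absolutely continuous part of $\Gamma$ gives it no mass. Conversely, the singular part is carried by a tracing set: take a $(P^l\otimes\nu)$-null set carrying it, and discard the $\nu$-null set of $y$ whose sections have positive measure.

A tracing set also exposes an individual. For $(\mathbf x,y)\in T$, let $p_i$ be the probability of the section at $y$ when $x_1,\dots,x_i$ are fixed and the other records are drawn from $P$. Then $p_0=0$ and $p_l=1$. At the first $i$ with $p_i>0$, the record $x_i$ lies in a $P$-null set determined by $P$, $y$ and the preceding records.

**Definition 3.2.** *For $\tau,\eta>0$, an estimator $R$ is $(\tau,\eta)$-untraceable at $P$ if*
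$$A=\{y\in B(P,\eta):P^l(h(\cdot,y)\ge\tau)\ge\tau\}\quad\text{satisfies}\quad\nu(A)\ge\tau.\tag{2}$$
*A sequence of estimators $(R_j)$, with arbitrary sample sizes $l_j$, is a cover of $\mathcal M$ if, for all $P\in\mathcal M$ and $\eta>0$, some $R_j$ is $(\tau,\eta)$-untraceable at $P$ for some $\tau$. The cover is uniform if, for each $\eta$, one $\tau$ and finitely many indices $j$ suffice for all $P$.*

By monotone convergence, (2) holds for some $\tau$ exactly when $h$ has positive integral over $\mathbb X^l\times B(P,\eta)$. Equivalently, the restriction of $\Gamma$ to that set is not carried by a tracing set. A cover therefore asks very little: with some positive probability, the estimate is accurate and cannot be traced with certainty.

The next lemma follows the record-by-record decomposition used by Rogers et al. (2016) to bound max-information.

**Lemma 3.1.** *(a) Suppose $R$ satisfies instance-level $(\epsilon(\mathbf x),\delta(\mathbf x))$-differential privacy at every $\mathbf x$, where $\epsilon(\mathbf x)<\infty$ and $\delta(\cdot)\in[0,1]$ is measurable. Then the singular part of $\Gamma$, and hence every tracing set, has mass at most $l\,\mathbb E\,\delta(\mathbf X)$.*

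*(b) Suppose $R$ is an $(\epsilon,\delta)$-private estimator, $l\delta\le1/4$, and $\nu(B(P,\eta))\ge3/4$. Then $R$ is $(\tau,\eta)$-untraceable at $P$ with $\tau=e^{-l\epsilon}/6$.*

*Proof.* Let $\Gamma_i$ be the law of $(Y,X_1,\dots,X_i)$, so that $\Gamma_0=\nu$. Let $\mathbf X^{(i)}$ be $\mathbf X$ with $X_i$ replaced by an independent copy. For a Borel set $E$, put $E_{\mathbf X}=\{y:(y,X_1,\dots,X_i)\in E\}$. Then
$$\Gamma_i(E)=\mathbb E\,R(E_{\mathbf X}\mid\mathbf X),\qquad(\Gamma_{i-1}\otimes P)(E)=\mathbb E\,R(E_{\mathbf X}\mid\mathbf X^{(i)}).$$
Let $g_i$ be the density of the absolutely continuous part of $\Gamma_i$ with respect to $\Gamma_{i-1}\otimes P$. In case (b), truncate it at $e^\epsilon$. Let $s_i$ be the mass of the nonnegative measure $\Gamma_i-g_i\,(\Gamma_{i-1}\otimes P)$.

In case (a), take $E$ to be $(\Gamma_{i-1}\otimes P)$-null and to carry the singular part. Then $R(E_{\mathbf X}\mid\mathbf X^{(i)})=0$ almost surely, so $R(E_{\mathbf X}\mid\mathbf X)\le\delta(\mathbf X)$ and $s_i\le\mathbb E\,\delta(\mathbf X)$. In case (b),
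$$s_i=\sup_E\,[\Gamma_i(E)-e^\epsilon(\Gamma_{i-1}\otimes P)(E)]\le\delta.$$

We have $\int g_i\,P(dx_i)\le1$ for $\Gamma_{i-1}$-almost every value of the other variables. By induction, $g_1\cdots g_i\,(\nu\otimes P^i)$ is dominated by $\Gamma_i$ and has mass at least $1-s_1-\dots-s_i$. Hence $g=g_1\cdots g_l\le h$ almost everywhere, which proves (a).

In case (b), $g\le H:=e^{l\epsilon}$, and the integral of $g$ over $\mathbb X^l\times B(P,\eta)$ is at least $1/2$. For almost every $y\in B(P,\eta)\setminus A$,
$$\int g(\cdot,y)\,dP^l\le\tau+H\tau\le1/3.$$
Thus $1/2\le1/3+H\nu(A)$, which gives $\nu(A)\ge\tau$. $\square$

### 3.2. The order-statistic mechanism

We apply an estimator to disjoint blocks of records and aggregate its output *laws*. These laws need not be dominated by any measure chosen in advance, so the aggregation must not depend on a reference measure.

The construction follows the subsample-and-aggregate scheme of Nissim et al. (2007). It applies exponential weights, as in McSherry and Talwar (2007) and the choosing mechanism of Beimel et al. (2016), to the regions under the densities, which also underlie correlated sampling.

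> **Algorithm 1** Order-statistic mechanism
>
> Given probability measures $\rho_1,\dots,\rho_N$ on $\mathbb Y$, an integer $1\le K\le N$, and $\epsilon,\delta>0$:
>
> 1. Set $a=e^{\epsilon/2}$ and $w(c)=(a^{\min(c,K)}-1)/(a-1)$.
> 2. Take densities $r_i=d\rho_i/d\mu$ for a finite dominating measure $\mu$, and set $c(y,t)=\#\{i:r_i(y)>t\}$.
> 3. Let $M$ be the measure with $\mu$-density $\int_0^\infty w(c(y,t))\,dt$, plus a mass $(a+1)/\delta$ at $0\in\mathbb Y$.
> 4. Return a draw from $M/M(\mathbb Y)$.

The integral in step 3 is positively homogeneous of degree one in $(r_1,\dots,r_N)$, so $M$ does not depend on $\mu$. Taking $\mu=\sum_i\rho_i$ and jointly measurable densities shows that the algorithm is a Borel kernel.

**Lemma 3.2.** *Algorithm 1 is $(\epsilon,\delta)$-private with respect to replacing one $\rho_i$. Suppose also that $K\ge2+2/L(\epsilon,\delta)$, and that $\rho_i\ge h_i\,\nu$ for a probability measure $\nu$ and functions $h_i\ge0$. Then the output law dominates*
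$$\frac K{2N}\,h_{(K)}\,\nu,$$
*where $h_{(K)}(y)$ is the $K$-th largest of $h_1(y),\dots,h_N(y)$.*

*Proof.* Replace $\rho_i$ by $\rho_i'$, and use one dominating measure for both lists. The count $c(y,t)$ increases by at most one, and only where $t<r_i'(y)$. Since $w(c+1)\le aw(c)+1$, we obtain $M'\le aM+\rho_i'$. Symmetrically, $M\le aM'+\rho_i$.

The total masses therefore satisfy $W\le aW'+1$, and $W'\ge(a+1)/\delta$. For every Borel $E$,
$$\frac{M'(E)}{W'}\le a\,\frac{M(E)}W\Big(a+\frac1{W'}\Big)+\frac1{W'}\le e^\epsilon\,\frac{M(E)}W+\delta.$$

The assumption on $K$ gives
$$a^K\ge e^\epsilon(1+\epsilon/\delta)\ge1+(a^2-1)/\delta,$$
so $w(K)\ge(a+1)/\delta$. Moreover $w(c)\le c\,w(K)/K$ for all $c\ge0$, and $\iint c\,dt\,d\mu=N$. Hence $W\le2Nw(K)/K$.

Finally, choose $\mu$ to dominate $\nu$ as well. Then $c(y,t)\ge K$ whenever $t<h_{(K)}(y)\,(d\nu/d\mu)(y)$, so $M\ge w(K)\,h_{(K)}\,\nu$. $\square$

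### 3.3. Privacy preserving theorems

Algorithm 1 will produce an accurate candidate with positive probability. To recognize one, we use the minimum-distance method of Yatracos (1985), whose private versions were studied by Bun et al. (2019).

**Lemma 3.3.** *Suppose $n(\epsilon_n+\delta_n)\to\infty$ and fix $J\ge1$. For all large $n$ there is a mechanism, taking $\lfloor n/2\rfloor$ records and candidates $y_1,\dots,y_{J^3}\in\mathbb Y$, that is $(\epsilon_n,\delta_n)$-private in the records. For every $P$ and every list of candidates, with probability at least $1-1/J$, its error is at most $3\min_i\|y_i-P\|+3/J$.*

*Proof.* For each pair $i,j$, choose the first $f_{ij}\in\mathcal F$ with
$$|y_i(f_{ij})-y_j(f_{ij})|\ge\|y_i-y_j\|-1/J.$$
Estimate the at most $J^6$ numbers $Pf_{ij}$ as follows. If $\epsilon_n\ge\delta_n$, add independent Laplace noise of scale $J^6/(\lfloor n/2\rfloor\epsilon_n)$ to the empirical means. Otherwise use the empirical means of a random subsample of size $\lfloor\lfloor n/2\rfloor\delta_n\rfloor$. Both choices are private. For large $n$, all errors are at most $1/J$ with probability at least $1-1/J$, uniformly in $P$ and in the functions.

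Return the candidate whose largest deviation from these estimates is smallest. Suppose $\|y_i-P\|=\eta$. On the event above, both $y_i$ and the returned $y_j$ deviate from the estimates by at most $\eta+1/J$. Evaluating at $f_{ij}$ gives $\|y_i-y_j\|\le2\eta+3/J$. $\square$

**Theorem 3.1.** *Let $\mathcal M$ be any model with a [uniform] cover. For every budget with $nL_n\to\infty$, there are [uniformly] consistent $(\epsilon_n,\delta_n)$-private estimators.*

*Proof.* Fix $J$. From the first half of the records, form $J^3$ disjoint groups of size $\lfloor n/(2J^3)\rfloor$. Assign $J^2$ groups to each of $R_1,\dots,R_J$.

Split a group assigned to $R_j$ into $N=\lfloor n/(2J^3l_j)\rfloor$ blocks $\mathbf X^1,\dots,\mathbf X^N$ of size $l_j$. Run Algorithm 1 on the laws $R_j(\cdot\mid\mathbf X^i)$, with $K=\lceil N/J\rceil$ and parameters $(\epsilon_n,\delta_n)$. This gives $J^3$ candidates. Select one by Lemma 3.3, using the second half of the records.

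Each record enters at most one private step, so the whole procedure is $(\epsilon_n,\delta_n)$-private. For fixed $J$ and large $n$, Lemma 3.3 applies and $N/J\ge2+2/L_n$ for all $j\le J$. Let $J=J_n$ be the largest integer at most $n$ meeting these requirements, and output a constant if there is none. Then $J_n\to\infty$, independently of $P$.

Suppose $R_j$ is $(\tau,\eta)$-untraceable at $P$, and $J\ge\max(j,2/\tau)$. Let $A$ be the set in (2). For $y\in A$, the count $S_y=\#\{i:h(\mathbf X^i,y)\ge\tau\}$ satisfies
$$\tau N\le\mathbb E\,S_y\le K-1+N\,\mathbb P(S_y\ge K).$$
Since $K-1<N/J$, this gives $\mathbb P(S_y\ge K)\ge\tau/2$. By Lemma 3.2, each group assigned to $R_j$ returns a point of $A$ with probability at least
$$\frac1{2J}\int_A\tau\,\mathbb P(S_y\ge K)\,\nu(dy)\ge\frac{\tau^3}{4J}.$$
The $J^2$ groups are independent. Hence the final error is at most $3\eta+3/J$ with probability at least $1-e^{-J\tau^3/4}-1/J$. Since $\eta$ is arbitrary, the estimators are consistent. The bound depends on $P$ only through $j$ and $\tau$, which gives the uniform statement. $\square$

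**Theorem 3.2.** *For any model $\mathcal M$, convex or not, the following are equivalent.*

1. *Every budget with $nL_n\to\infty$ is attainable for pointwise consistency.*
2. *There are consistent synthetic data mechanisms satisfying instance-level $(\epsilon_n(\mathbf x),\delta_n(\mathbf x))$-differential privacy at every $\mathbf x$, with $\epsilon_n(\mathbf x)<\infty$ and $\delta_n(\cdot)\in[0,1]$ measurable, such that*
$$\liminf_n\ n\,\mathbb E_P\,\delta_n(\mathbf X)<1\quad\text{for every }P\in\mathcal M.$$
3. *$\mathcal M$ is approximable and has a cover.*

*Proof.* For $1\Rightarrow2$, take $\epsilon_n=1$ and $\delta_n=(n+1)^{-2}$.

Assume 2. The model is approximable by Lemma 2.1. Regard the mechanisms as estimators, and fix $P$ and $\eta$. For some $n$, the probability of $B(P,\eta)$ exceeds $n\,\mathbb E_P\,\delta_n(\mathbf X)$. By Lemma 3.1(a), $h$ then has positive integral over $\mathbb X^n\times B(P,\eta)$. So these estimators form a cover.

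Finally, $3\Rightarrow1$ follows from Theorem 3.1 and Lemma 2.1. $\square$

## 4. Consistency

**Theorem 4.1.** *Let $\mathcal F$ be a countable class of Borel functions $\mathbb X\to[0,1]$. Let $\mathcal M$ be a convex model containing two distributions at positive $d_{\mathcal F}$-distance, and suppose [uniformly] consistent synthetic data exist without a privacy constraint. Then exactly one of the following holds.*

- ***Type I.*** *$(\mathcal M,d_{\mathcal F})$ is separable [totally bounded]. A budget is attainable if and only if $n(\epsilon_n+\delta_n)\to\infty$.*
- ***Type II.*** *$(\mathcal M,d_{\mathcal F})$ is not separable [not totally bounded], but has a [uniform] cover. A budget is attainable if and only if $nL_n\to\infty$.*
- ***Type III.*** *$\mathcal M$ has no [uniform] cover. A budget is attainable if and only if $n\delta_n\to\infty$.*

*Proof.* By Lemma 2.1 we may work with estimators. A separable [totally bounded] model has a [uniform] cover by constant estimators, so the three cases are exclusive and exhaustive.

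*Sufficiency.* For type I, apply Lemma 3.3 to the first $J^3$ terms of a dense sequence in $\mathcal M$, with $J\to\infty$ slowly. For type II, apply Theorem 3.1. For type III, run a consistent non-private mechanism on a random subsample of size $\lfloor n\delta_n\rfloor$.

For necessity, let $(Q_n)$ attain the budget. Fix $P_0\in\mathcal M$, and for $P\in\mathcal M$ write $P^\lambda=(1-\lambda)P_0+\lambda P\in\mathcal M$. Samples from $P^\lambda$ and $P_0$ can be coupled to differ in at most a $\mathrm{Binomial}(n,\lambda)$ number of records. In each step below, $C\ge1$ is a constant.

*Necessity for type I.* Suppose $n(\epsilon_n+\delta_n)\le C$ for infinitely many $n$. Choose $P$ at positive distance from $P_0$, and let $\lambda=1/(2C)$. By (1), for those $n$ the output laws under $P^\lambda$ and $P_0$ are within $1/2$ in total variation. Consistency requires them to concentrate on disjoint balls, a contradiction.

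*Necessity for type II.* We use a packing argument, as in Hardt and Talwar (2010). Suppose $nL_n\le C$ for all $n$ in an infinite set $I$, and let $\lambda=1/(16C)$. For some $\gamma>0$, the model contains an uncountable [infinite] family with pairwise distances greater than $\gamma$. For $P$ in this family, the balls $B_P=B(P^\lambda,\lambda\gamma/2)$ are disjoint.

There is one $n\in I$ such that, for infinitely many $P$ in the family, the output under $P^\lambda$ lies in $B_P$ with probability at least $3/4$. In the pointwise case this holds because the family is uncountable and $I$ is countable. In the uniform case any large $n\in I$ works.

By Markov's inequality, the coupled samples differ in more than $k=\lfloor4\lambda n\rfloor$ records with probability at most $1/4$. If $\nu_0$ is the output law under $P_0$, then (1) gives
$$\frac12\le e^{k\epsilon_n}\nu_0(B_P)+\delta_n\frac{e^{k\epsilon_n}-1}{\epsilon_n}.$$
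The infimum of $\nu_0(B_P)$ over infinitely many disjoint balls is zero. So the last term is at least $1/2$, and in particular $\delta_n>0$. But $nL_n\le C$ implies
$$e^{k\epsilon_n}\le(1+\epsilon_n/\delta_n)^{1/4}\le1+\frac{\epsilon_n}{4\delta_n},$$
so that term is at most $1/4$. This is a contradiction.

*Necessity for type III.* Suppose $n\delta_n\le C$ for all $n$ in an infinite set $I$, and let $\lambda=1/(4C)$. For $n\in I$, define $R_n$ by diluting the records with $P_0$, applying $Q_n$, and replacing each output coordinate $y(f)$ by
$$\frac{y(f)-(1-\lambda)P_0f}{\lambda},$$
clipped to $[0,1]$. The error of $R_n$ at $P$ is at most $1/\lambda$ times the error of $Q_n$ at $P^\lambda$. Hence $(R_n)_{n\in I}$ is [uniformly] consistent.

Moreover, $R_n$ is $(\epsilon_n,\lambda\delta_n)$-private, with $n\lambda\delta_n\le1/4$. The value of $\tau$ in Lemma 3.1(b) does not depend on $P$. That lemma therefore shows that $(R_n)_{n\in I}$ is a [uniform] cover, a contradiction. $\square$

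## 5. Bayesian consistency

When there is no cover, Definition 3.2 only supplies a tracing set for each estimator separately. Under a prior, one attack works against all estimators, so the attacker need not know the mechanism.

**Theorem 5.1.** *Let $\mathcal F$ be countable and let $\pi$ be any prior on $\mathcal P(\mathbb X)$. There are a Borel set $G\subset\mathcal P(\mathbb X)$, a Borel function $\eta:G^c\to(0,1]$, and tracing sets $T_n(P)\subset\mathbb X^n\times\mathbb Y$ for $P\notin G$, jointly Borel in $(P,\mathbf x,y)$, with the following properties.*

1. *For every budget with $nL_n\to\infty$, some private estimators are consistent at every $P\in G$.*
2. *Let $R$ be any estimator on $n$ records, private or not. Draw $P\sim\pi$, $\mathbf X\sim P^n$ and $Y\sim R(\cdot\mid\mathbf X)$. Almost surely,*
$$P\notin G\ \text{ and }\ \|Y-P\|\le\eta(P)\quad\Longrightarrow\quad(\mathbf X,Y)\in T_n(P).$$

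*Consequently, if $n\delta_n\to0$, every sequence of $(\epsilon_n,\delta_n)$-private estimators is inconsistent at $\pi$-almost every $P\notin G$, however large $\epsilon_n$ is.*

By the proof of Lemma 2.1, part 1 gives consistent synthetic data at every $P\in G$ with $a_m(P)\to0$. The proof of part 2 uses the separation of convex sets of measures by tests, which goes back to Le Cam and Kraft (1955).

*Proof.* Every estimator agrees with a Borel one almost everywhere under the marginal law of $\mathbf X$. So it suffices to consider Borel estimators.

*Step 1: the set $G$.* Let $U(R,k)$ be the set of $P$ at which $R$ is $(\tau,1/k)$-untraceable for some $\tau$. It is Borel, because it is the set where two Borel kernels in $P$ are not mutually singular.

For each $k$, choose countably many estimators, of any sample sizes, so that the union $G_k$ of their sets $U(R,k)$ has the largest possible $\pi$-measure. Then $\pi(U(R,k)\setminus G_k)=0$ for every $R$. The chosen estimators cover $G=\bigcap_kG_k$, so Theorem 3.1 gives part 1. For $P\notin G$, put $\eta(P)=1/k$, where $k$ is least with $P\notin G_k$.

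*Step 2: two compact convex sets.* Fix $n$ and $k$, and condition $\pi$ on $\{\eta=1/k\}$. If this event is null, take $T_n(P)$ empty on it. Let $\Lambda$ be the law of $(P,\mathbf X)$ on $\Omega=\mathcal P(\mathbb X)\times\mathbb X^n$.

Refine the topology of $\Omega$ to a Polish topology with the same Borel sets in which all maps $P\mapsto Pf$, $f\in\mathcal F$, are continuous (Kechris (1995), Section 13). Then
$$D=\{(P,\mathbf x,y):\|y-P\|\le1/k\}$$
is closed in $\Omega\times\mathbb Y$.

Among laws on $\Omega\times\mathbb Y$ with first marginal $\Lambda$, let $\mathcal K_1$ consist of those for which the conditional law of $Y$ depends only on $\mathbf X$. Let $\mathcal K_0$ consist of those for which it depends only on $P$. Both sets are convex, and they are tight because $\mathbb Y$ is compact.

They are also weakly closed. With the first marginal fixed, weak convergence implies convergence of $\int g(\omega)\psi(y)\,d\mu$ for bounded Borel $g$ and continuous $\psi$, by approximating $g$ in $L^1(\Lambda)$. Membership in $\mathcal K_1$ means
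$$\int\big(g-\mathbb E_\Lambda[g\mid\mathbf X]\big)\psi\,d\mu=0$$
for all such $g,\psi$. The same holds for $\mathcal K_0$ with conditioning on $P$. It follows that $\mathcal K_0$ and
$$\mathcal K=\{\mu:\ 0\le\mu\le\mu_1\text{ for some }\mu_1\in\mathcal K_1,\ \mu(D^c)=0\}$$
are convex and weakly compact.

*Step 3: a common test.* Every $\mu\in\mathcal K$ is singular to every $\mu_0\in\mathcal K_0$. Indeed, by Step 1, for almost every $P$ the disintegration of $\mu$ at $P$ is carried by a tracing set. That of $\mu_0$ is a product $P^n\otimes\nu$, which gives such a set no mass.

Hence, for each pair $(\mu,\mu_0)$, the infimum of
$$\int(1-\varphi)\,d\mu+\int\varphi\,d\mu_0\tag{3}$$
over continuous $\varphi:\Omega\times\mathbb Y\to[0,1]$ is zero. The expression is affine and continuous in $\varphi$, and also in the pair, which ranges over a compact convex set. By the minimax theorem (Sion (1958)), there are functions $\varphi_j$ making (3) at most $2^{-j}$ for all pairs simultaneously.

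The Borel set $S=\{\sum_j\varphi_j=\infty\}$ is null for every member of $\mathcal K_0$ and carries every member of $\mathcal K$. Let $E$ be the Borel set of pairs $(P,y)$ at which the section of $S$ has positive $P^n$-measure. Any joint law of $(P,Y)$ with $P\sim\pi$ is a marginal of a member of $\mathcal K_0$, so it gives $E$ no mass. Removing from $S$ the points with $(P,y)\in E$ therefore produces the required sets $T_n(P)$.

For the last assertion, part 2 and Lemma 3.1(a) give
$$\int_{G^c}\mathbb P_P\big(\|Y-P\|\le\eta(P)\big)\,\pi(dP)\le n\delta_n.$$
Fatou's lemma completes the proof. $\square$

## 6. Examples

Throughout this section, $\mathcal M=\mathcal P(\mathbb X)$. Table 1 shows that each type occurs for each notion of consistency.

| Metric | Pointwise type | Uniform type |
|---|---|---|
| 1-Wasserstein on $[0,1]^d$ | I | I |
| Largest difference of point masses on $\mathbb N$ | I | II |
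| Kolmogorov–Smirnov on $\mathbb R$ | II | III |
| Gaussian bumps on $\mathbb R^{\mathbb N}$ (Theorem 6.1) | III | III |

Table 1: Types of four integral probability metrics.

### 6.1. Classical metrics

Up to scaling, the first three metrics are generated by countable classes, and the empirical measure is uniformly consistent for them. The first makes $\mathcal M$ totally bounded. The second makes it separable but not totally bounded. The third makes it non-separable, since distinct point masses are at distance one.

To construct covers, note that a deterministic estimator is $(\tau,\eta)$-untraceable whenever it equals some fixed $y_0\in B(P,\eta)$ with probability at least $\tau$. Indeed, $h(\mathbf x,y_0)\ge1$ on the inputs that produce $y_0$.

On $\mathbb N$, there are at most $1/\eta$ points of mass greater than $\eta$. A sample of the right size lists them, in a prescribed order, with probability at least $\eta^{1/\eta}$. The estimators that assign prescribed multiples of $\eta$ to their records, and zero to all other points, thus form a uniform cover as $1/\eta$ ranges over the positive integers.

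On $\mathbb R$, every $P$ is a Kolmogorov–Smirnov limit of distributions with rational weights on finitely many rationals and atoms of $P$. So a cover is given by the countably many estimators that place prescribed rational weights on their records and on prescribed rationals.

For the remaining entry we use a theorem of Bun et al. (2015). For fixed $\epsilon<1/4$ and $\delta\le1/(50n^2)$, a private algorithm that returns, with probability at least $3/4$, a point between the minimum and maximum of every dataset in $\{1,\dots,V\}^n$ needs $n=\Omega(\log^*V)$.

**Corollary 6.1.** *Uniformly consistent private synthetic data in Kolmogorov–Smirnov distance on $\mathbb R$ exist if and only if $n\delta_n\to\infty$, whatever the sequence $\epsilon_n$.*

*Proof.* Otherwise, Theorem 4.1 makes the budget $(n^{-1/2},\exp(-n^{1/4}))$ attainable. Given any dataset, resample $n$ records with replacement, apply the mechanism, and return a median of the synthetic data. For large $n$, it lies between the extreme records with probability at least $3/4$.

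A given record is resampled at least $k=\lceil\log n\rceil$ times with probability at most $1/k!=o(n^{-2})$. By (1), the procedure is $(o(1),o(n^{-2}))$-private. It works for every $V$ at the same $n$, contradicting the cited theorem. $\square$

### 6.2. A uniform Glivenko–Cantelli class of pointwise type III

On $\mathbb X=\mathbb R^{\mathbb N}$, let $\mathcal F$ consist of the Gaussian bumps
$$f_{k,q}(x)=\exp\Big(-\sum_{j\le k}(x_j-q_j)^2\Big),\qquad k\ge1,\ q\in\mathbb Q^k.$$

**Theorem 6.1.** *For this class,*
$$\sup_P\mathbb E_P\,d_{\mathcal F}(e^{(\mathbf X)},P)\le\frac{4+2\sqrt{2\log(n+1)}}{\sqrt n}.$$
*Nevertheless, there is a prior under which every $(\epsilon,\delta)$-private synthetic data mechanism on $n$ records has error at least $e^{-2}$ with probability at least $1-n\delta$. The class is of type III for both notions of consistency.*

The attack is an infinite-dimensional form of the fingerprinting method of Bun et al. (2014) and Dwork et al. (2015). The role of the sum of the standard deviations appears in the finite-dimensional bounds of Dagan et al. (2024).

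*Proof.* Fix $n$ points and independent random signs $s=(s_i)$. Let $G_k$ be the Gram matrix of the points under the Gaussian kernel on the first $k$ coordinates. By Cauchy–Schwarz in the feature space,
$$\sup_q\Big|\sum_is_if_{k,q}(x_i)\Big|\le V_k:=(s^\top G_ks)^{1/2}.$$
The entries of $G_k$ are nonincreasing in $k$. If $t_k\in[0,n^2]$ is their sum, then $|V_k^2-V_{k'}^2|\le|t_k-t_{k'}|$. Hence $\sup_kV_k$ exceeds the maximum over a fixed set of at most $n+1$ indices by at most $\sqrt n$.

Each $V_k$ has mean at most $\sqrt n$, and changes by at most $2$ when one sign changes. The bounded differences inequality gives
$$\mathbb E\sup_kV_k\le2\sqrt n+\sqrt{2n\log(n+1)}.$$
Symmetrization proves the first claim.

For the prior, draw $\theta_j$ i.i.d. from $N(0,1)$, and let $P_\theta=\bigotimes_jN(\theta_j,j^{-2})$. The function $f_\theta(x)=\exp(-\sum_j(x_j-\theta_j)^2)$ is the pointwise limit of a sequence in $\mathcal F$. It vanishes outside $\theta+\ell^2$, and
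$$P_\theta f_\theta=\prod_j(1+2j^{-2})^{-1/2}\ge e^{-2}.$$
It therefore suffices to show that some synthetic point lies in $\theta+\ell^2$ with probability at most $n\delta$.

For $z\in\theta+\ell^2$, consider the series
$$\sum_jj\,(z_j-\theta_j)(x_j-\theta_j).\tag{4}$$
It converges for $P_\theta$-almost every $x$. So the event that (4) diverges for some record $x$ and some synthetic point $z\in\theta+\ell^2$ is a tracing set for $P_\theta$. By Lemma 3.1(a), its probability is at most $n\delta$. We show that, almost surely, it occurs whenever such a $z$ exists.

Let $\bar X_j$ be the sample mean of coordinate $j$. Put $v_j=(1+nj^2)^{-1}$ and $\mu_j=(1-v_j)\bar X_j$. By conjugacy, $\theta_j=\mu_j+\sqrt{v_j}\,\zeta_j$, where the $\zeta_j$ are i.i.d. standard normal and independent of $(\mathbf X,\mathbf Z)$.

For a synthetic point $z$, put $\alpha_j=z_j-\mu_j$ and $\beta_j=v_j\bar X_j$. Almost surely, $(j\beta_j)\in\ell^2$, and $z\in\theta+\ell^2$ if and only if $\alpha\in\ell^2$. The average over the records of the $k$-th partial sum of (4) is
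$$\sum_{j\le k}j\alpha_j\beta_j-\sum_{j\le k}j\sqrt{v_j}\,(\alpha_j+\beta_j)\zeta_j+\sum_{j\le k}jv_j\zeta_j^2.$$
Condition on $(\mathbf X,\mathbf Z)$ with $\alpha\in\ell^2$. The first sum converges absolutely. The second converges almost surely, since $j\sqrt{v_j}\le1$. The third tends to infinity almost surely, since $jv_j\ge1/((n+1)j)$. Hence (4) diverges for at least one record.

By dominated convergence, the budget $(1,(n+1)^{-2})$ is not attainable. Theorem 4.1 leaves only type III. $\square$

### 6.3. A Vapnik–Chervonenkis class

The next class is uncountable, so Theorem 4.1 does not apply to it. Appendix A gives a direct proof.

**Theorem 6.2.** *There is a compact metrizable space with a closed partial order whose order intervals form a VC class $\mathcal I$ with the following property. Under a suitable prior, every $(\epsilon,\delta)$-private synthetic data mechanism on $n$ records satisfies*
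$$d_{\mathcal I}(e^{(\mathbf Z)},P)=1\quad\text{with probability at least }1-n\delta.$$
*On the full model, a budget is attainable for pointwise consistency if and only if $n\delta_n\to\infty$.*

## 7. Conclusions

For countable bounded classes and convex models, private consistency has only three possible thresholds. Whether $\delta_n$ can be of order $1/n$ or smaller depends on whether accurate estimates can escape certain tracing with positive probability. If they can, $\delta_n$ may be nearly exponentially small. If they cannot, no choice of $\epsilon_n$ helps.

Three questions remain:

- Is pointwise type III always witnessed by a prior with $\pi(G)<1$ in Theorem 5.1? We have proved only that such a prior rules out types I and II.
- Can the existence of a cover be read directly from the geometry of a real-valued class $\mathcal F$?
- For which Bayesian nonparametric models can Algorithm 1 be applied to posterior predictive laws efficiently and with a useful rate?

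## A. Appendix A - Additional proofs

*Proof of Theorem 6.2.* A *crown* in a partially ordered set consists of points $a_1,a_2,a_3,b_1,b_2,b_3$ with $a_i\le b_j$ exactly when $i\ne j$. We remove crowns by adding parity bits, a device related to the covers of Hodkinson and Otto (2003) and the unwinding of cycles in Hubička et al. (2022).

*Step 1: the space.* Start from a one-point order $\mathbb X_0$. We build finite orders $\mathbb X_k$, with order-preserving projections $\mathbb X_{k+1}\to\mathbb X_k$, using two kinds of step.

A *data step* sets $\mathbb X_{k+1}=\mathbb X_k\times\{0,1\}$, with the product order.

A *parity step* treats a crown in some $\mathbb X_{k'}$ with $k'\le k$. Write $\bar x$ for the projection of $x\in\mathbb X_k$ to $\mathbb X_{k'}$. Let $D$ be the set of $x$ with $a_i\le\bar x\le b_j$ for some $i,j$. It is order-convex. For $x\in D$, the set $A(x)=\{i:a_i\le\bar x\}$ is a nonempty proper subset of $\{1,2,3\}$, and it increases with $x$.

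For $x\le y$ in $D$, put $c(x,y)=1$ if $A(x)=\{1\}$ and $A(y)=\{1,2\}$, and $c(x,y)=0$ otherwise. Along a chain in $D$, the map $A$ takes at most two values. Hence
$$c(x,z)=c(x,y)+c(y,z)\qquad(x\le y\le z\text{ in }D).\tag{5}$$
Let $\mathbb X_{k+1}$ consist of the pairs $(x,s)$, where $s\in\mathbb Z_2$ if $x\in D$ and $s=0$ otherwise. Declare $(x,s)\le(y,t)$ when $x\le y$ and, if both points are in $D$, also $t-s=c(x,y)$. Convexity of $D$ and (5) show that this is a partial order.

No crown in $\mathbb X_{k+1}$ projects onto the treated crown. If one did, sum its six parity equations. Each bit appears twice, while exactly one value of $c$ is $1$, giving $0=1$ in $\mathbb Z_2$.

Schedule infinitely many data steps, and treat every crown of every $\mathbb X_k$ at some stage. The inverse limit $\mathbb X$ is compact and metrizable, and its coordinatewise order is closed. A crown in $\mathbb X$ would project to a crown at all sufficiently high levels. So $\mathbb X$ has none.

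It follows that neither the sets $\{x\le b\}$ nor the sets $\{x\ge a\}$ shatter three points. Their pairwise intersections, the order intervals, therefore form a VC class. Membership is a closed relation in $(x,a,b)$, so the class is image admissible Suslin and satisfies the Glivenko–Cantelli theorem (Dudley (1999), Chapter 6). Subsampling then attains every budget with $n\delta_n\to\infty$.

*Step 2: the prior.* We build a random nondecreasing path $\gamma:(0,1)\to\mathbb X$ level by level. At the $j$-th data step, append the bit $\mathbb 1\{\theta_j\le u\}$ to $\gamma(u)$, where the $\theta_j$ are i.i.d. uniform on $(0,1)$. At a parity step, (5) shows that a path meeting $D$ has exactly two nondecreasing lifts. Choose one by an independent fair coin. A path missing $D$ has a single lift.

Let $P$ be the law of $\gamma(U)$ for uniform $U$, and write $X_i=\gamma(U_i)$. At a parity step, given $\theta$, $\mathbf U$ and the earlier coins, the new bits of the sample are uniform among the assignments compatible with $c$. This law depends only on the earlier coordinates of the sample.

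By induction, the law of $\mathbf X$ given $(\theta,\mathbf U)$ depends only on the data bits $\mathbb 1\{\theta_j\le U_i\}$. Therefore, given $(\mathbf U,\mathbf X,\mathbf Z)$, the $\theta_j$ are independent, and each is uniform on a known gap between consecutive points of $\{0,U_1,\dots,U_n,1\}$.

*Step 3: the attack.* For $x\in\mathbb X$, let $S(x)$ be the set of $j$ whose data bit in $x$ is $1$. Let $t(x)$ be the upper limit of $\theta_j$ along $S(x)$, with $t(x)=0$ if $S(x)$ is finite. The function $t$ is nondecreasing in $x$. Almost surely $t(\gamma(u))=u$ for all $u$, so every level set of $t$ is $P$-null.

Let $z$ be a synthetic point with $S(z)$ infinite. By Step 2, $t(z)$ is almost surely the right endpoint of the highest gap that contains $\theta_j$ for infinitely many $j\in S(z)$. Thus, almost surely, every synthetic point has $t(z)\in\{0,U_1,\dots,U_n,1\}$.

If $\gamma(u)\le z\le\gamma(v)$ for some $0<u<v<1$, then $t(z)\in[u,v]$, so $t(z)=t(X_i)$ for some record. The event that such an equality holds is a tracing set for $P$. By Lemma 3.1(a), with probability at least $1-n\delta$ the synthetic data miss all the intervals $[\gamma(u),\gamma(v)]$. These have $P$-mass at least $v-u$, so the error is one.

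Finally, suppose $n\delta_n\le C$ for infinitely many $n$, with $C\ge1$. Dilute the mechanism with a fixed $P_0$ and $\lambda=1/(2C)$, and apply the preceding paragraph. For those $n$, with prior probability at least $1/2$, the error at $(1-\lambda)P_0+\lambda P$ is at least $\lambda$. By dominated convergence, the mechanism is not consistent at every distribution. $\square$
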